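# The Price of a Clock: How Fast the Space Prior Learns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solomonoff's predictor has finite total error, but its error at step $n$ obeys no computable bound that tends to zero. We ask whether this changes when memory is penalized, as in the space prior of Cohen, Vellambi, and Hutter, where each tape cell costs a factor $\beta=2^{-\lambda}$. It does. On every source in the model class, the expected error at step $n$ is at most $n^{-\min\{1,\lambda\}+o(1)}$, and on no source can the exponent be improved. The error is $O(1/n)$ exactly when $\beta<1/2$. For $\beta>1/2$, our upper and lower bounds are each attained up to a constant factor. For $\beta<1/\sqrt2$, the space prior learns all biased coins, computable or not, at a uniform polynomial rate, whereas Solomonoff's predictor does not learn them uniformly at any rate. We also give an explicit rate at which the maximum a posteriori model becomes accurate about the entire future.

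## I. Introduction

Guarantees for idealized learners usually say that something good happens eventually. Anyone who intends to rely on such a learner from a given date would like to know how long that takes.

For Solomonoff's predictor [3], there is no computable answer. After $n$ zeros, it assigns probability of order $2^{-K(n)}$ to a one, where $K$ is prefix complexity [4]. The culprit is a model that imitates the truth until a simply described date and then does something else. Such dates can be extremely late.

To keep their agent BoMAI from reasoning about the outside world, Cohen, Vellambi, and Hutter [1], [2] penalize world-models for the memory they use. They remark that removing the action tape and the unbounded work tape from their machines leaves a general-purpose prior over strings, which defines a complexity measure $K^{\mathrm{Space}}_\beta$ [1, §IV-C]. We ask a question about this prior that its purpose would not suggest: *how accurate is it at a given date?* The intuition for our answer is:

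- A model that changes its behavior on a specified date needs a clock.
- A clock that counts to $n$ takes about $\log_2 n$ cells, which cost a factor $n^{-\lambda}$.
- A model without a clock can change its behavior on a random date, and hit date $n$ with probability about $1/n$.
- So the error should be the larger of $n^{-\lambda}$ and $1/n$, with a transition where a bit of memory costs as much as a bit of luck.

We prove this for every source in the model class, with no assumption of stationarity or mixing. The logarithmic factors reveal a further effect. On noisy data, a model can use *its own posterior weight* as an additional counter, for which it pays nothing.

To our knowledge, these are the first such rates for a resource-penalized algorithmic prior. The known loss bounds for speed priors [6], [7] are cumulative. Work on space-bounded Kolmogorov complexity [8], [9] concerns description lengths. The general theorems on convergence in total variation, for Bayes mixtures [13] and for maximum a posteriori (MAP) models [5], give no rate.

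Our upper bound combines two earlier ideas. Norris, Peres, and Zhai [10] show, by summing over the state at each earlier time, that a $D$-state Markov chain first hits a given state at time $n$ with probability at most $D/n$. Han, Jana, and Wu [11] and Han, Jiang, and Wu [12] bound the last-step error for stationary Markov and hidden Markov sources by averaging a predictor over suffixes of the data. Their predictors are designed for that purpose. Here the predictor is given, and its class contains non-stationary models of every size.

We define the prior in §II and determine its rate in §III. We treat coins outside the model class in §IV, the entire future in §V, and priors without such rates in §VI. The lemmas are proven in the Appendix.

## II. The Space Prior

### A. Preliminary Notation

For a binary sequence, $x_{j:k}=x_j\cdots x_k$ and $x_{<n}=x_{1:n-1}$. For a measure $P$, $P(x)$ is the probability that the sequence begins with $x$. Given $x$, we write $\mathrm{KL}_x(P\|Q)$ for the KL-divergence, in nats, between the conditional laws of the *next bit*. We write $d_x(P,Q)$ for the total variation distance between the conditional laws of the *infinite continuation*.

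We use the standard facts that the KL-divergence between coins of bias $p$ and $q$ is at least $2(p-q)^2$ (Pinsker's inequality), at least $(\sqrt p-\sqrt q)^2$, and at most $(p-q)^2/(q(1-q))$. Constants may depend on $\beta$ and, except in §IV, on the true source.

### B. Model Class and Prior

A machine has states $1,\dots,S$, a one-way tape of fair noise bits, a one-way output tape, and a binary work tape of $\ell\geq1$ cells. It starts in state 1 at the left end of an all-zero work tape. At each step it reads a work bit and a noise bit. It then writes a work bit, moves the work head by at most one cell, optionally advances the noise head, optionally prints a bit, and changes state. There are thus $N_S=(36S)^{4S}$ machines with $S$ states.

As in [2], a head that would leave the work tape stays in place. The output tape is initially zero [1], so a finite output is padded with zeros.

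A *model* $\nu\in\mathcal M$ is a machine together with a tape length, and we also write $\nu$ for the law of its output. Fix $\beta=2^{-\lambda}\in(0,1)$. The prior of [1] and its mixture are

$$w(\nu)\propto\frac{\beta^{\ell+\log_2S}}{S^2N_S},\qquad \xi=\sum_{\nu\in\mathcal M}w(\nu)\,\nu,$$

and $K^{\mathrm{Space}}_\beta(x)=\log(1/\xi(x))$. A MAP model $\hat\nu_x$ is a maximizer of $w(\nu)\nu(x)$. When the true source is $\mu$, the error at step $n$ is

$$\mathrm{Err}_n(\mu):=\mathbb E_\mu\,\mathrm{KL}_{x_{<n}}(\mu\|\xi).$$

### C. Configurations and Clocks

A *configuration* consists of the state, the work tape, the work head position, and the current noise bit. A model has $D_\nu=2S\ell2^\ell$ configurations, and each transition is determined by one fair coin flip. We redefine every configuration from which no printing is possible so that it prints zeros forever. This preserves the output law and makes every model print infinitely often, almost surely.

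Let $P_s$ be the law of the output from configuration $s$. Let $s_t$ be the configuration just after $t$ bits have been printed, with $s_0$ the initial one. Then $(s_t)$ is a finite Markov chain, and given $x_{1:t}$ and $s_t$, the continuation has law $P_{s_t}$.

Define the *horizon* $H_\nu$ of a model, and a prior average $\Gamma_n$, by

$$H_\nu:=D_\nu\ln\frac{D_\nu}{w(\nu)},\qquad \Gamma_n:=\sum_\nu w(\nu)\min\{1,H_\nu/n\}.$$

**Lemma 1 (Tails).** *We have $w(D_\nu>h)=O((\ln h/h)^\lambda)$, and*

$$\Gamma_n=\begin{cases}O\big((\ln^2n/n)^\lambda\big)&\text{if }\beta>1/2,\\ O(\ln^5n/n)&\text{if }\beta=1/2,\\ O(1/n)&\text{if }\beta<1/2.\end{cases}$$

**Lemma 2 (Clock).** *There is a fixed deterministic finite control which, on any tape of length $\ell\geq2$, runs forever in rounds. In each round it signals exactly $\ell2^\ell$ ticks, and it recognizes the last one.*

## III. Convergence Results

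Let $\mathcal M_n=\{\nu:H_\nu\leq n\}$, and let $W_n(\mu)$ be the total weight of the models in $\mathcal M_n$ with law $\mu$. For $\mu\in\mathcal M$ and $n\geq H_\mu$, we have $W_n(\mu)\geq w(\mu)$.

**Theorem 1 (Every-Step Convergence).** *Whenever $W_n(\mu)>0$,*

$$\mathrm{Err}_n(\mu)\leq\Gamma_n/W_n(\mu).$$

*For $\mu\in\mathcal M$ and $n\geq H_\mu$, writing $x=x_{<n}$,*

$$\mathbb E_\mu\big(\hat\nu_x(1|x)-\mu(1|x)\big)^2\leq2\Gamma_n/w(\mu).$$

*Proof idea.* A predictor could ignore everything before some cutoff and learn afresh which model and configuration it faces. Its total error from any configuration is small. Averaging over cutoffs turns this into a bound at step $n$, and on average over the prior, the Bayes mixture does at least as well.

*Proof.* Let $Q=\sum_\nu\frac{w(\nu)}{D_\nu}\sum_sP_s$, where $s$ ranges over the configurations of $\nu$. Put $e(s,k)=\mathbb E_{y\sim P_s}\mathrm{KL}_{y_{<k}}(P_s\|Q)$. Since $Q\geq\frac{w(\nu)}{D_\nu}P_s$, the chain rule gives

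$$\sum_{k\geq1}e(s,k)\leq\ln\frac{D_\nu}{w(\nu)}.\tag{1}$$

For $1\leq k\leq n$, define the predictor $R_k(\cdot|x_{<n})=Q(\cdot|x_{n-k+1:n-1})$. Let $\xi'=\sum_{\nu\in\mathcal M_n}w(\nu)\nu$. Then

$$\begin{aligned}
\sum_{\nu\in\mathcal M_n}w(\nu)\,\mathbb E_\nu\mathrm{KL}_{x_{<n}}(\nu\|\xi')
&\overset{(a)}\leq\frac1n\sum_{k=1}^n\sum_{\nu\in\mathcal M_n}w(\nu)\,\mathbb E_\nu\mathrm{KL}_{x_{<n}}(\nu\|R_k)\\
&\overset{(b)}\leq\frac1n\sum_{k=1}^n\sum_{\nu\in\mathcal M_n}w(\nu)\sum_s\nu(s_{n-k}=s)\,e(s,k)\\
&\overset{(c)}\leq\sum_{\nu\in\mathcal M_n}w(\nu)\frac{H_\nu}n=:A.
\end{aligned}\tag{2}$$

Step (a) holds for each $k$ separately, because the difference is $\sum_x\xi'(x)\mathrm{KL}_x(\xi'\|R_k)\geq0$. Step (b) is convexity of the KL-divergence: $\nu(\cdot|x_{<n})$ is the conditional expectation of $P_{s_{n-k}}(\cdot|x_{n-k+1:n-1})$ given $x_{<n}$. Step (c) bounds each probability by 1 and applies (1).

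Let $B=w(\mathcal M\setminus\mathcal M_n)$, so that $\Gamma_n=A+B$. We have $\xi(b|x)\geq\xi'(b|x)\xi'(x)/\xi(x)$ and $\xi'(x)\geq W_n(\mu)\mu(x)$. Hence

$$\mathrm{KL}_x(\mu\|\xi)\leq\mathrm{KL}_x(\mu\|\xi')+\ln\frac{\xi(x)}{\xi'(x)}\leq\mathrm{KL}_x(\mu\|\xi')+\frac{\xi(x)-\xi'(x)}{W_n(\mu)\mu(x)}.$$

By (2), the $\mu$-expectation of the right side is at most $(A+B)/W_n(\mu)$.

For the second claim, note that $w(\mu)\mu(x)\leq w(\hat\nu_x)\hat\nu_x(x)$. So the histories with $\hat\nu_x\notin\mathcal M_n$ have probability at most $B/w(\mu)$. On the others, Pinsker's inequality bounds the squared error by $\mathrm{KL}_x(\hat\nu_x\|\xi')+\mathrm{KL}_x(\mu\|\xi')$. By (2), each of these terms contributes at most $A/w(\mu)$. ∎

We next show that the clocks have an effect. Exhibiting a badly behaved model is not enough, because other models in the mixture might cancel its predictions.

**Theorem 2 (Price of a Clock).** *For every $\beta$ and every $\mu\in\mathcal M$, there is $c>0$ such that:*

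1. *$\mathrm{Err}_n(\mu)\geq c(\ln n/n)^\lambda$ for infinitely many $n$.*
2. *$\sum_{k>n}\mathrm{Err}_k(\mu)\geq c(\ln\ln n/\ln n)^\lambda$ for all large $n$.*
3. *If $\mu$ is the fair coin, then $\mathrm{Err}_n(\mu)\geq c(\ln^2n/n)^\lambda$ for infinitely many $n$.*
4. *If $\mu$ prints only zeros and $\beta>1/2$, then $\mathrm{Err}_n(\mu)=O((\ln n/n)^\lambda)$.*

For $\beta>1/2$, the fair coin therefore attains the bound of Theorem 1, and the all-zero source attains the bound of part 1, both up to constant factors.

*Proof idea.* A rival imitates $\mu$ and then bets on an unlikely continuation. If it keeps winning, it overtakes $\mu$, and the mixture must have erred along the way. Against the fair coin, the rival places one bet per round. It needs about $\lambda\ell$ wins, and the posterior counts those for it.

*Proof.* Each rival below keeps the configuration of $\mu$ in its finite control and runs the clock on its tape. Its machine does not depend on $\ell$, so its weight $\omega$ is a constant times $2^{-\lambda\ell}$. Put $T=\ell2^\ell$.

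Choose $L$ with $2^L\geq2D_\mu$. Since $\sum_{|u|=L}\sum_sP_s(u)=D_\mu$, some word $u$ of length $L$ has $P_s(u)\leq1/2$ for every configuration $s$ of $\mu$. Let $z=uuu\cdots$. Counting complete copies of $u$ gives

$$P_s(z_{1:k})\leq2^{2-(k-j)/L}P_s(z_{1:j})\qquad(0\leq j\leq k).\tag{3}$$

*Part 1.* The rival prints $T$ bits as $\mu$ would, and then prints $z$.

The law of a finite Markov chain converges geometrically along each residue class modulo some period. So there are $\kappa\in(0,1]$ and $\rho<1$ such that, for large $T$, every configuration is either *heavy*, with $\mu(s_T=s)\geq\kappa$, or *light*, with $\mu(s_T=s)\leq\rho^T$.

Let $t=\kappa\omega/64$. Let $J$ be the least integer such that $P_s(z_{1:J})\leq t$ for all heavy $s$. Then $J\geq1$, and $J=O(\ell)$ by (3). Fix a heavy $s^*$ with $P_{s^*}(z_{1:J-1})>t$. Call $x\in\{0,1\}^T$ *good* if

$$\mu(s_T=s^*|x)\geq\kappa/2,\qquad\xi(x)\leq8\mu(x)/\kappa,\qquad\mu(s_T\text{ is light}\,|x)\leq t.$$

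The first condition has $\mu$-probability at least $\kappa/2$. By Markov's inequality, each of the others fails with probability at most $\kappa/8$ for large $\ell$. So good strings have probability at least $\kappa/4$.

Fix a good $x$, and let $b_j=\xi(z_{1:j}|x)$. The rival ensures that $b_J\geq\omega\mu(x)/\xi(x)\geq8t$. Let $a_j=\mu(z_{1:j}|x)$ for $j<J$, and let $a_J=2t$, which is at least $\mu(z_{1:J}|x)$. By (3),

$$a_j\geq\frac{\kappa t}{16}\,2^{(J-j)/L}\qquad(j\leq J).\tag{4}$$

Let $e_j=a_{j-1}\mathrm{KL}_{xz_{<j}}(\mu\|\xi)$. The bound $\mathrm{KL}\geq(\sqrt p-\sqrt q)^2$ gives

$$\sqrt{b_j/b_{j-1}}\leq\big(\sqrt{a_j}+\sqrt{e_j}\big)/\sqrt{a_{j-1}}.$$

Multiplying over $j$ and taking logarithms,

$$\ln2\leq\ln\sqrt{b_J/a_J}\leq\sum_{j=1}^J\sqrt{e_j/a_j}\overset{(4)}\leq\frac4{\sqrt{\kappa t}}\sum_{j=1}^J2^{-(J-j)/(2L)}\sqrt{e_j}.$$

Now multiply by $\mu(x)$ and sum over good $x$. By Cauchy–Schwarz, $\sum_x\mu(x)\sqrt{e_j}\leq\sqrt{\mathrm{Err}_{T+j}(\mu)}$. The geometric series is bounded, so $\mathrm{Err}_n(\mu)=\Omega(t)$ for some $n\in(T,T+J]$. For such $n$, we have $t=\Theta((\ln n/n)^\lambda)$.

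*Part 2.* Before each output bit, the rival runs a silent round, reading a fresh noise bit at every tick. If all $T$ of these bits are ones, it switches permanently to printing $z$. Otherwise it prints the next bit as $\mu$ would.

Take the least $\ell\geq2$ with $T\geq\log_2(2n)$, so that $\omega=\Omega((\ln\ln n/\ln n)^\lambda)$. The rival switches almost surely. With probability at least $1/2$, independently of the simulated bits, it does so only after printing $n$ bits.

Let $F$ be the set of sequences that end in $z$. Then $\mu(F)=0$, while

$$\mathbb E_\mu\,\xi(F|x_{1:n})\geq\frac\omega2\sum_{|x|=n}\frac{\mu(x)^2}{\xi(x)}\geq\frac\omega2\tag{5}$$

by Cauchy–Schwarz. By the chain rule, $\sum_{k>n}\mathrm{Err}_k(\mu)$ is the expected KL-divergence between the two conditional laws of the continuation. By data processing, that divergence is at least $-\ln(1-\xi(F|x_{1:n}))\geq\xi(F|x_{1:n})$.

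*Part 3.* The rival $\nu$ prints a zero at the last tick of each round and a fresh noise bit at every other tick. Let $J=\lceil\log_2(e/\omega)\rceil=\Theta(\ell)$. Then

$$1\overset{(a)}\leq\mathbb E_\nu\ln\frac{\xi(x_{1:JT})}{\mu(x_{1:JT})}\overset{(b)}\leq\sum_{n=1}^{JT}\mathbb E_\nu\big[2\xi(x_n|x_{<n})-1\big]\overset{(c)}\leq\sum_{j=1}^J\sqrt{2^j\,\mathrm{Err}_{jT}(\mu)}.$$

Step (a) holds because $\xi\geq\omega\nu=\omega2^J\mu$ on the strings that $\nu$ can print. Step (b) uses $\ln r\leq r-1$. In (c), the terms with $T\nmid n$ vanish. For $n=jT$, we use Cauchy–Schwarz, Pinsker's inequality, and $\nu(x_{<n})\leq2^{j-1}\mu(x_{<n})$.

Suppose $\mathrm{Err}_n(\mu)\leq\delta(\ln^2n/n)^\lambda$ for all large $n$. Then for large $\ell$, we have $\mathrm{Err}_{jT}(\mu)\leq C\delta(J/j)^\lambda2^{-J}$, with $C$ independent of $\delta$ and $\ell$. Since $J/j\leq1+J-j$,

$$1\leq\sqrt{C\delta}\,\sum_{i\geq0}2^{-i/2}(1+i)^{\lambda/2}.$$

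This is false for small $\delta$.

*Part 4.* We use the argument of [10]. For every model $\nu$ and each $k\leq n$, we have $\nu(0^{n-1}1)\leq\sum_sP_s(0^{k-1}1)$. Averaging over $k$ gives $\nu(0^{n-1}1)\leq D_\nu/n$. Therefore

$$\mathrm{Err}_n(\mu)=\ln\Big(1+\frac{\xi(0^{n-1}1)}{\xi(0^n)}\Big)\leq\frac{\sum_\nu w(\nu)\min\{1,D_\nu/n\}}{w(\mu)}=\frac{\int_0^nw(D_\nu>h)\,dh}{n\,w(\mu)},$$

and Lemma 1 completes the proof. ∎

**Corollary 1 (Threshold).** *For every $\mu\in\mathcal M$,*

$$\limsup_{n\to\infty}\frac{\ln\mathrm{Err}_n(\mu)}{\ln n}=-\min\{1,\lambda\},$$

*and $\mathrm{Err}_n(\mu)=O(1/n)$ if and only if $\beta<1/2$.*

*Proof.* Theorem 1 and Lemma 1 give the upper bounds. Parts 1 and 2 of Theorem 2 show that the limit superior is at least $-\lambda$ and at least $-1$, respectively. If $\lambda\leq1$, part 1 also shows that $n\,\mathrm{Err}_n(\mu)$ is unbounded. ∎

## IV. Coins Outside the Model Class

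Most coins do not belong to $\mathcal M$. Let $\mu_\theta$ be the law of independent flips with bias $\theta$.

**Theorem 3 (Every Coin).**

$$\sup_{\theta\in[0,1]}\mathbb E_{\mu_\theta}\big(\xi(1|x_{<n})-\theta\big)^2\leq n^{1/2-\min\{1,\lambda\}+o(1)}.$$

*In particular, the worst-case error decays polynomially when $\beta<1/\sqrt2$.*

*Proof idea.* Over $n$ flips, a grid of about $\sqrt n$ coins accounts for all the others. A grid coin can keep its bias in its transition table, where it incurs almost no space penalty.

The grid must be finer near 0 and 1. Let $f(\phi)=\phi^2/(\phi^2+(1-\phi)^2)$. This is an increasing bijection of $[0,1]$ with $f(1/2)=1/2$, and differentiation gives $f'\leq4\sqrt{f(1-f)}$.

**Lemma 3 (Cheap Coins).** *There is a constant $C$ such that, for every $m\geq2$ and every multiple $\phi\in[0,1]$ of $m^{-m}$, the models with $S,\ell\leq Cm$ and law $\mu_{f(\phi)}$ have total weight at least $m^{-m}C^{-m}$.*

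*Proof of Theorem 3.* Let $m$ be the least positive even integer with $m^m\geq\sqrt n$. Then $m=o(\ln n)$ and $m^m=n^{1/2+o(1)}$. The models of Lemma 3 have horizon $2^{O(m)}$, which is at most $n$ for large $n$. By Theorem 1, every grid coin has error at most $n^{1/2+o(1)}\Gamma_n$.

Let $\theta$ lie between adjacent grid biases $\theta_-$ and $\theta_+$, and let $\theta_*$ be the one nearer $1/2$. Since $1/2$ is on the grid,

$$(\theta_+-\theta_-)^2\leq16\,\theta_*(1-\theta_*)/n\leq4/n.\tag{6}$$

Let $p$ be the frequency of ones in $x=x_{<n}$. The likelihood of $x$ is unimodal in the bias, with its maximum at $p$. If $p\notin[\theta_-,\theta_+]$, it follows that $\mu_\theta(x)\leq\max_\pm\mu_{\theta_\pm}(x)$. Otherwise, by (6),

$$\mu_\theta(x)\leq\mu_p(x)=e^{(n-1)\mathrm{KL}(p\|\theta_*)}\mu_{\theta_*}(x)\leq e^{16}\mu_{\theta_*}(x).$$

So $\mu_\theta(x)\leq e^{16}(\mu_{\theta_-}(x)+\mu_{\theta_+}(x))$ for every $x$. By Pinsker's inequality and (6), the expected squared error is at most $e^{16}\sum_\pm(\mathrm{Err}_n(\mu_{\theta_\pm})+8/n)$. Lemma 1 gives the result. ∎

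## V. Accuracy About the Entire Future

The safety argument of [1] uses a stronger notion of accuracy, namely total variation distance over the infinite future. Here too the space prior has a rate, though a much slower one.

**Theorem 4 (Entire Future).** *Let $\mu\in\mathcal M$ and $\delta_n=(\ln\ln n/\sqrt{\ln n})^\lambda$. With $\mu$-probability $1-O(\delta_n)$, every prefix $x$ of length at least $n$ satisfies $d_x(\hat\nu_x,\mu)\leq n^{-1/4}$. Moreover, there are $c,C>0$ such that for large $n$,*

$$c\,(\ln\ln n/\ln n)^\lambda\leq\mathbb E_\mu\,d_{x_{1:n}}(\xi,\mu)\leq C\delta_n.$$

*Proof idea.* By time $n$, a model with few configurations has either been refuted or has come to agree with $\mu$ about the entire future. The remaining models have little prior weight.

**Lemma 4 (Merging).** *Let $D\geq D_\mu+D_\nu$, and let $X$ be a prefix-free set of strings of length at least $n$. Then, omitting strings with $\mu(x)\nu(x)=0$,*

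$$\sum_{x\in X}\sqrt{\mu(x)\nu(x)}\;d_x(\mu,\nu)^2\leq2^{8D^2}/n.$$

*Proof of Theorem 4.* Let $D=\lfloor\sqrt{\log_2n}/8\rfloor$, so that the bound in Lemma 4 is at most $n^{-7/8}$. Call $\nu$ *small* if $D_\nu\leq D/2$. For large $n$, $\mu$ is small. There are $2^{O(D\ln D)}=n^{o(1)}$ small models, and by Lemma 1 the others have total weight $O(\delta_n)$.

If $\nu$ is MAP after $x$, then $\mu(x)\leq w(\nu)\nu(x)/w(\mu)$. Summing over the minimal such $x$, the probability that $\nu$ is ever MAP is at most $w(\nu)/w(\mu)$. So with probability $1-O(\delta_n)$, only small models are ever MAP.

For a small $\nu$, let $X$ consist of the minimal strings of length at least $n$ after which $\nu$ is MAP and $d_x(\mu,\nu)>n^{-1/4}$. On these strings, $\mu(x)\leq\sqrt{\mu(x)\nu(x)/w(\mu)}$. Lemma 4 gives $\sum_{x\in X}\mu(x)\leq w(\mu)^{-1/2}n^{-3/8}$, and a union bound proves the first claim.

For the mixture, $d_x(\xi,\mu)\leq\sum_\nu w(\nu|x)d_x(\nu,\mu)$, where $w(\nu|x)$ is the posterior. Also,

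$$\mu(x)w(\nu|x)\leq\min\Big\{\mu(x),\frac{w(\nu)\nu(x)}{w(\mu)}\Big\}\leq\sqrt{\frac{\mu(x)\nu(x)}{w(\mu)}}.$$

By the middle expression, the models that are not small contribute $O(\delta_n)$. By the last expression, Cauchy–Schwarz, and Lemma 4, each small model contributes at most $w(\mu)^{-1/2}n^{-7/16}$. The lower bound follows from (5). ∎

## VI. Priors with Free Clocks

We now compare with two priors that do not charge for a clock. The first is Solomonoff's semimeasure $M$, which is lower semicomputable and dominates every lower semicomputable semimeasure up to a constant factor. We alter $M$ at a computable stopping time, a device also used in [15], [16].

**Proposition 1 (No Uniform Learning of Coins).**

$$\limsup_{n\to\infty}\,\sup_\theta\,\mathbb E_{\mu_\theta}\big(M(1|x_{<n})-\theta\big)^2>0.$$

*Proof.* Stop at the first length $8^j$, $j\geq1$, at which the frequency of ones is within $2^{-j}/4$ of $2^{-j}$. The semimeasure that follows $M$ until stopping and then prints only ones is lower semicomputable. So there is $c>0$ with $M(1|x)\geq c$ for every stopped $x$.

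Let $\theta=2^{-k}$. By Chebyshev's inequality, the test at $j<k$ succeeds with probability at most $16\cdot2^{-k-j}$, and the test at $k$ fails with probability at most $16\cdot2^{-2k}$. So with probability tending to 1, we stop at length exactly $8^k$, where the prediction exceeds $\theta$ by at least $c-2^{-k}$. ∎

The second prior is BoMAI's own. It uses the same weight formula, but its machines have an unbounded tape that they may use between episodes. In episode $i$, BoMAI queries its mentor with probability $p_i=\min\{1,\eta\,\mathrm{IG}_i\}$, for a constant $\eta>0$. Here $\mathrm{IG}_i$ is the posterior mutual information between the pair (world-model, mentor policy) and a mentor-led episode. A machine that stalls emits an observation $\emptyset$, which the true environment $\mu$ never emits.

By [1, Theorem 1], $\sum_i\mathbb E\,p_i^2<\infty$. However, this yields no rate for individual episodes.

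**Proposition 2 (No Rate for BoMAI).** *For every computable sequence of positive rationals $r(i)\to0$, the ratio $\mathbb E\,p_i/r(i)$ is unbounded.*

*Proof.* Let $\nu_i$ simulate $\mu$ but stall in episode $i$, and let $h$ be the history before that episode. The posterior probability of observing $\emptyset$ is at most $1-w(\mu|h)$. Write the mutual information as a posterior average of KL-divergences and keep only the terms for $\nu_i$. This gives

$$\mathrm{IG}_i\geq w(\nu_i|h)\,w(\mu|h)=\frac{w(\nu_i)}{w(\mu)}\,w(\mu|h)^2.$$

Since $\mathbb E[1/w(\mu|h)]\leq1/w(\mu)$, Jensen's inequality gives $\mathbb E\,p_i\geq\min\{1,\eta\}\,w(\mu)w(\nu_i)$.

Let $i_k$ be the first $i\geq k$ with $r(i)<2^{-k^2}$. A machine with $O(k)$ states and the same bounded tape as $\mu$ implements $\nu_{i_k}$, by computing $i_k$ and counting episodes on the unbounded tape. Its weight is at least $2^{-O(k\ln k)}$, so the ratio diverges along $i_k$. ∎

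## VII. Conclusion

Charging for memory gives an algorithmic prior a convergence rate at every step. The exponent is the same for all sources in the class. It improves as the penalty grows, until a bit of memory costs as much as a bit of luck, and then it stops improving. For $\beta>1/2$, the best bound is of order $(\ln n/n)^\lambda$ for a constant sequence and $(\ln^2n/n)^\lambda$ for a fair coin.

These are results about prediction, and they give no finite-time safety guarantee for an agent. Proposition 2 shows that leaving memory uncharged between episodes already rules out any computable rate for BoMAI's query probability.

We have not determined the logarithmic factors for $\beta\leq1/2$, whether the threshold $1/\sqrt2$ in Theorem 3 is sharp, or where between $\lambda/2$ and $\lambda$ the exponent in Theorem 4 lies.

## References

[1] M. K. Cohen, B. Vellambi, and M. Hutter. Intelligence and unambitiousness using algorithmic information theory. *IEEE J. Sel. Areas Inf. Theory*, 2021.

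[2] M. K. Cohen, B. Vellambi, and M. Hutter. Asymptotically unambitious artificial general intelligence. *AAAI*, 2020.

[3] R. J. Solomonoff. Complexity-based induction systems: comparisons and convergence theorems. *IEEE Trans. Inf. Theory*, 1978.

[4] M. Hutter. On universal prediction and Bayesian confirmation. *Theoret. Comput. Sci.*, 2007.

[5] M. Hutter. Discrete MDL predicts in total variation. *NIPS*, 2009.

[6] J. Schmidhuber. The speed prior: a new simplicity measure yielding near-optimal computable predictions. *COLT*, 2002.

[7] D. Filan, J. Leike, and M. Hutter. Loss bounds and time complexity for speed priors. *AISTATS*, 2016.

[8] L. Longpré. *Resource Bounded Kolmogorov Complexity, a Link between Computational Complexity and Information Theory.* PhD thesis, Cornell University, 1986.

[9] B. Bauwens, P. Gács, A. Romashchenko, and A. Shen. Inequalities for space-bounded Kolmogorov complexity. *Computability*, 2022.

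[10] J. Norris, Y. Peres, and A. Zhai. Surprise probabilities in Markov chains. arXiv:1408.0822.

[11] Y. Han, S. Jana, and Y. Wu. Optimal prediction of Markov chains with and without spectral gap. arXiv:2106.13947.

[12] Y. Han, T. Jiang, and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.

[13] D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Ann. Math. Statist.*, 1962.

[14] A. Paz. *Introduction to Probabilistic Automata.* Academic Press, 1971.

[15] T. Lattimore and M. Hutter. On Martin-Löf (non-)convergence of Solomonoff's universal mixture. *Theoret. Comput. Sci.*, 2015.

[16] M. K. Cohen, M. Hutter, Y. Bengio, and S. Russell. RL, but don't do anything I wouldn't do. arXiv:2410.06213.

[17] A. M. Ben-Amram and H. Petersen. Improved bounds for functions related to busy beavers. *Theory Comput. Syst.*, 2002.

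## Appendix: Proofs of Lemmas

**Proof of Lemma 1.** Under $w$, the variables $S$ and $\ell$ are independent, with probabilities proportional to $S^{-2-\lambda}$ and $2^{-\lambda\ell}$. For $p\in\{1,2\}$ and $h>0$, the least $\ell$ with $\ell^p2^\ell>h$ is $O(\ln(h+2))$ and satisfies $2^{-\ell}<\ell^p/h$. Hence

$$w(\ell^p2^\ell>h)=O\big((\ln^p(h+2)/h)^\lambda\big).\tag{7}$$

Applying (7) with $p=1$ and $h/(2S)$ in place of $h$, and summing over $S$, proves the first claim.

Since $\ln N_S=O(S\ln2S)$, we have $H_\nu=O(S^2\ln(2S)\,\ell^22^\ell)$.

If $\lambda<1$, then $\sum_SS^{-2-\lambda}(S^2\ln2S)^\lambda$ converges, so (7) gives $w(H_\nu>h)=O((\ln^2(h+2)/h)^\lambda)$. Now use $\Gamma_n=\frac1n\int_0^nw(H_\nu>h)\,dh$.

If $\lambda=1$, the models with $S>n$ or $2^\ell>n$ have weight $O(1/n)$. The rest contribute at most a constant times

$$\frac1n\sum_{S\leq n}\frac{\ln2S}S\sum_{\ell\leq\log_2n}\ell^2=O(\ln^5n/n).$$

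If $\lambda>1$, then $\sum_\nu w(\nu)H_\nu$ converges. ∎

**Proof of Lemma 2.** The ends of the tape are unmarked, but they can be detected. At a cell known to have a left neighbor, save both bits in the finite control, write 1 in the neighbor, and write 0 in the current cell. From the current cell, move right and then left. The head now reads 1 exactly when that cell is the last one. In either case the machine knows where it is and can restore both bits. The left end is detected symmetrically.

Treat the tape as a binary counter. Increment it in a full left-to-right sweep, ticking once at each cell, and return without ticking. End the round when the counter overflows to zero. A round has $2^\ell$ sweeps of $\ell$ ticks each. ∎

**Proof of Lemma 3.** A fixed model handles $\phi=1$. Otherwise write $\phi=\sum_{i=1}^m\phi_im^{-i}$ with digits $0\leq\phi_i<m$. We store the digits as targets of transitions, as in the introspective encoding of [17].

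The machine has a fixed controller with $c$ states, including the start state and a return state $r_0$, and $m$ further states $r_1,\dots,r_m$. On noise bit 0, each $r_i$ with $i\geq1$ moves the work head right and leaves everything else unchanged. It passes to $r_{i-1}$ on work bit 0, and to $r_{\phi_i}$ on work bit 1. The controller always advances the noise head to a 0 before entering $r_m$.

If $r_m$ is entered on a field of zeros, control returns after $m$ cells, which reveals $m$. If the field has a single 1 at offset $m-i$, control returns $\phi_i+1$ cells beyond it, which reveals $\phi_i$. So the controller can read all the digits using $O(m)$ cells.

The controller flips a coin of bias $\phi$ by drawing $m$ uniform base-$m$ digits by rejection sampling and comparing the resulting number with $\phi$. It flips pairs of such coins until a pair agrees, prints the common value, and repeats. The output has law $\mu_{f(\phi)}$.

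With $S=m+c$, we have prescribed $4c+2m$ table entries, each of which has $36S$ possible values. The $m!$ labelings of $r_1,\dots,r_m$ give disjoint sets of tables, because the prescribed entries determine the labeling. These machines therefore make up a fraction

$$m!\,(36S)^{-4c-2m}\geq m^{-m}2^{-O(m)}$$

of all $S$-state machines. The remaining factor $S^{-2-\lambda}2^{-\lambda\ell}$ in the prior is $2^{-O(m)}$. ∎

**Proof of Lemma 4.** Pool the configurations of the two models. We may assume there are exactly $D$.

*Step 1: the next $D$ bits control the entire future.* We show that for any two mixtures $P,P'$ of the laws $P_s$, and any event $F$,

$$|P(F)-P'(F)|\leq8^{D^2}\max_{|y|<D}|P(y)-P'(y)|.\tag{8}$$

This is a quantitative form of the classical equivalence test for probabilistic automata [14].

Let the integer matrices $B$, $B_0$, and $B_1$ count the coin outcomes that take one configuration to another while printing nothing, 0, and 1, respectively. Printing eventually occurs from every configuration, so $U=2I-B$ is invertible. By Hadamard's inequality, $|\det U|\leq4^D$.

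Put $A_b=U^{-1}B_b$. The column vectors $v_y=(P_s(y))_s$ satisfy $v_{by}=A_bv_y$. Let $V_j$ be the real span of the $v_y$ with $|y|\leq j$, and let $V_{-1}=\{0\}$. Since $V_{j+1}=V_0+A_0V_j+A_1V_j$, these spaces stabilize by $j=D-1$.

Let $g_j$ be the order of the image of $\mathbb Z^D\cap UV_j$ in the finite group $\mathbb Z^D/U\mathbb Z^D$. These images are nested subgroups, so $g_{j-1}$ divides $g_j$, which divides $\det U$. We claim that

$$g_{|y|}\,v_y\in\mathbb Z^D+V_{|y|-1}.\tag{9}$$

For the empty word, $v_y$ is the all-ones vector. Now suppose $|y|=j-1$ and $g_{j-1}v_y=a+v$, with $a\in\mathbb Z^D$ and $v\in V_{j-2}$. Then $a\in V_{j-1}$, so $B_ba\in\mathbb Z^D\cap UV_j$. By Lagrange's theorem,

$$(g_j/g_{j-1})\,B_ba\in U\mathbb Z^D+UV_{j-1}.$$

Applying $U^{-1}$ and noting that $A_bv\in V_{j-1}$ proves (9) for the word $by$.

Choose a basis of $V_{D-1}$ from the vectors $v_y$, greedily in order of length, and make its $r\leq D$ members the columns of a matrix. By (9), subtracting multiples of earlier columns turns this matrix into $(\det U)^{-1}$ times an integer matrix. Those operations preserve $r\times r$ minors, so some such minor has absolute value at least $4^{-D^2}$.

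The vector $(P_s(F))_s$ is a limit of finite sums of vectors $v_y$, so it lies in $V_{D-1}\cap[0,1]^D$. By Cramer's rule, its coordinates in our basis have absolute value at most $D!\,4^{D^2}$. Since $D\cdot D!\leq2^{D^2}$, this proves (8).

*Step 2: disagreement is used up.* For $x$ with $\mu(x)\nu(x)>0$, let $\alpha(x)$ be the Hellinger affinity $\int\sqrt{dP\,dP'}$ of the two conditional laws of the continuation. Let $\alpha_k(x)$ be the affinity for the next $k$ bits. An affinity $\alpha$ and the corresponding total variation distance $d$ satisfy $1-\alpha\leq d\leq\sqrt{2(1-\alpha)}$. With $\Lambda=2\cdot64^{D^2}$, inequality (8) therefore gives

$$1-\alpha_D(x)\geq(1-\alpha(x))^2/\Lambda.\tag{10}$$

Let $Y(x)=\sqrt{\mu(x)\nu(x)}\,(1-\alpha(x))$, with $Y(x)=0$ when $\mu(x)\nu(x)=0$. The quantity $\sqrt{\mu(x)\nu(x)}\,\alpha(x)$ is the integral of $\sqrt{d\mu\,d\nu}$ over the extensions of $x$, so it is additive. Hence

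$$Y(x)-\sum_{|y|=k}Y(xy)=\sqrt{\mu(x)\nu(x)}\,(1-\alpha_k(x))\geq0.\tag{11}$$

Put $Y_n=\sum_{|x|=n}Y(x)$. Since $\sum_{|x|=n}\sqrt{\mu(x)\nu(x)}\leq1$, Cauchy–Schwarz together with (10) and (11) gives $Y_n-Y_{n+D}\geq Y_n^2/\Lambda$. So $1/Y_n$ starts at 1 or more, never decreases, and grows by at least $1/\Lambda$ every $D$ steps. It follows that $Y_n\leq D\Lambda/n$.

Finally, by (11), the sum in the lemma is at most

$$2\sum_{x\in X}Y(x)\leq2Y_n\leq\frac{4D\cdot64^{D^2}}n\leq\frac{2^{8D^2}}n.\qquad∎$$
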